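# POMDPs with a Clock under Probabilistic Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partially observable Markov decision processes (POMDPs) with rewards in $[0,1]$ in which the controller aims at limit-average payoff 1. Chatterjee and Chmelík showed that exponential memory suffices for almost-sure winning whenever finite memory does, and that in general infinite memory is needed. We determine how far their bound extends to controllers with a finite memory and a free clock.

If any controller wins almost surely in an $n$-state POMDP, then a deterministic one wins with a clock and at most $3^n+2^n$ memory states. Almost surely, it can keep the number of losses (steps with reward below 1) eventually under any prescribed nondecreasing unbounded function.

Our main results show that this cannot be strengthened in two natural directions: (i) in a 70-state POMDP, finitely many losses can be ensured almost surely, but not with a clock and finite memory; and (ii) in a 63-state POMDP, payoff 1 can be ensured with probability arbitrarily close to 1, but not with a clock and a fixed number of memory states. For both requirements, deciding whether a clock and bounded memory suffice is $\Sigma^0_3$-complete, and when they suffice the memory has no computable bound.

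## 1 Introduction

**POMDPs with limit-average payoff.** In a POMDP a controller chooses the actions of a finite probabilistic system, of whose state it sees only an observation. Each step yields a reward in $[0,1]$, and the payoff of a play is the long-run average reward. Under the *probabilistic semantics* of Chatterjee and Chmelík [4], the payoff must satisfy a constraint with a given probability. We consider their *qualitative constraint*, which asks for payoff 1. Equivalently, the *losses*, that is, the steps with reward below 1, must have density zero.

**Finite memory vs a clock.** Two kinds of controllers appear in [4]. The first kind has finite memory, and if such a controller wins almost surely, then $2^{3|S|+|\mathcal A|}$ memory states suffice. The second kind occurs in the undecidability proof for infinite memory. It ignores all observations and plays a fixed aperiodic word, so its only resource is a clock.

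This raises the question whether a clock is the only infinite resource that is ever needed. We call a strategy *clocked* if it has finitely many memory states, but may use them in a way that depends arbitrarily on the time.

Under finite memory, payoff 1 is equivalent to finitely many losses, up to a null set. With a clock the two requirements differ, and we treat both. We also treat *limit-sure* winning, where the probability of payoff 1 only has to approach 1.

**Previous results.** Exponential bounds for finite-memory almost-sure winning are known for the qualitative constraint [4] and for parity objectives [5]. Without the restriction to finite memory both problems are undecidable [1, 4]. Finite-memory strategies approximate the optimal expected limit-average payoff, with memory that depends on the error [7].

The power of a clock was discovered by Cover [9]. He showed that a time-varying automaton with four states distinguishes two hypotheses about independent samples with vanishing error, which time-invariant automata in general cannot do [12]. A clock and one bit also suffice for near-optimal play in the Big Match [11] and for Büchi objectives in countable MDPs [13]. A clock and finite memory do not suffice for mean payoff in countable MDPs [14], but those examples have infinitely many states. For finite POMDPs, clocked strategies have been studied over a finite horizon [2]. We know of no earlier result that compares them with unrestricted strategies for the requirements considered here.

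Table 1: Clocked strategies in POMDPs with $n$ states. Bold entries are proved here.

| Requirement | Clock and bounded memory match unrestricted strategies | Memory, when they suffice | Existence problem |
|---|---|---|---|
| Almost-sure payoff 1 | **Yes** | **At most $3^n+2^n$** | Undecidable [4] |
| Almost-sure finite loss | **No** | **No computable bound** | **$\Sigma^0_3$-complete** |
| Limit-sure payoff 1 | **No** | **No computable bound** | **$\Sigma^0_3$-complete** |

**Our contributions.** The results are summarized in Table 1.

*(Almost-sure winning for qualitative constraint).* With a clock, the exponential memory bound of [4] holds in every POMDP that can be won almost surely, including those that need infinite memory. The number of losses can be made to grow arbitrarily slowly (Theorem 1).

*(Finite loss and limit-sure winning).* Theorem 1 fails if "arbitrarily slowly" is replaced by "not at all", and it fails if "almost-sure" is replaced by "limit-sure". We give an explicit POMDP for each case (Theorem 2). The difficulty is that a clocked controller can wait for an observation sequence whose answer it has prepared, and discard all others. Our construction makes the controller pay for each sample before seeing it. The lower bounds hold for randomized strategies with arbitrary, even non-computable, dependence on time.

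*(Strategy and computational complexity).* The construction simulates probabilistic counter programs and preserves the memory of the controller. We deduce that in a fixed limit-sure winning POMDP the error can decrease with the memory as slowly as any prescribed computable rate (Theorem 3). For finite loss and for limit-sure winning, the existence problem is $\Sigma^0_3$-complete and the memory has no computable bound (Theorem 4).

## 2 Definitions

**Definition 1** (POMDP). *A POMDP is a tuple $G=(S,\mathcal A,\delta,\mathcal O,\gamma,s_0)$. It has finite sets $S$, $\mathcal A$, $\mathcal O$ of states, actions and observations, a transition function $\delta:S\times\mathcal A\to\mathcal D(S)$, an observation function $\gamma:S\to\mathcal O$, and an initial state $s_0$. It comes with a reward function $\mathsf r:S\times\mathcal A\to[0,1]$.*

Here $\mathcal D(X)$ is the set of distributions on $X$. In decision problems all numbers are rational. A POMDP is *blind* if it has one observation.

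**Plays and beliefs.** A play is a sequence $s_0a_0s_1a_1\dots$ of states and actions. For $Y\subseteq S$ put
$$\mathsf{Post}(Y,a,o)=\gamma^{-1}(o)\cap\bigcup_{s\in Y}\mathrm{Supp}(\delta(s,a)).$$
The *belief*, which is the set of possible current states, is updated by $\mathsf{Post}$.

**Strategies.** A strategy maps the past actions and observations to a distribution on actions. It is *pure* if it does not randomize.

**Definition 2** (Clocked strategies). *A clocked strategy consists of a finite memory set $M$, an initial memory state, and for each time $t$ two functions. The first, $M\to\mathcal D(\mathcal A)$, selects the action. The second, $M\times\mathcal O\times\mathcal A\to\mathcal D(M)$, updates the memory from the new observation and the action played.*

A *rule* is a pair of maps $M\to\mathcal A$ and $M\times\mathcal O\to M$. A pure clocked strategy is thus an initial memory state together with an infinite word of rules.

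**Objectives.** Step $t$ is a *loss* if $\mathsf r(s_t,a_t)<1$. Let $L_t$ be the number of losses in steps $0,\dots,t-1$. Since $\mathsf r$ takes finitely many values, the limit inferior of the average reward is 1 exactly when $L_t/t\to0$. We consider:

- $\mathsf{LimAvg}_{=1}$, the plays with $L_t/t\to0$;
- $\mathsf{Loss}_{\le f}$, the plays with $L_t\le f(t)$ for all large $t$;
- $\mathsf{FinLoss}$, the plays with finitely many losses (a coBüchi objective).

If $f(t)\to\infty$ and $f(t)=o(t)$, then $\mathsf{FinLoss}\subseteq\mathsf{Loss}_{\le f}\subseteq\mathsf{LimAvg}_{=1}$.

**Almost-sure and limit-sure winning.** A strategy $\sigma$ is *almost-sure winning* for an objective $\varphi$ if $\mathbb P^\sigma(\varphi)=1$. A POMDP is *limit-sure winning* if $\sup_\sigma\mathbb P^\sigma(\mathsf{LimAvg}_{=1})=1$. It is *limit-sure winning with $\mu$ states* if this holds with $\sigma$ ranging over clocked strategies that have at most $\mu$ memory states.

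**Basic properties.** We use two elementary lemmas.

**Lemma 1.** *For every initial distribution, measurable objective and strategy $\sigma$, some pure strategy satisfies the objective with at least the same probability. If $\sigma$ is clocked, then the pure strategy can be chosen clocked with the same memory set.*

*Proof.* The first assertion is proved in [6], and the same argument gives the second. Draw in advance, independently for every time and memory state, the action that $\sigma$ would play and its update for each observation. This represents $\sigma$ as a random word of rules. By Fubini's theorem some word does at least as well as the average. □

Let $\sigma$ be pure, and let the initial distribution have support $Y$. For an observation history $h=o_1\dots o_t$ of positive probability, let $Y_h$ be its belief and $\sigma_h$ the continuation of $\sigma$. Given $J\ge1$, let $R_h$ be the set of states $s\in Y_h$ from which $\sigma_h$ surely has no loss in its first $J$ steps. We write $h_t$ for the random history at time $t$, and $p$ for the least positive transition probability.

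**Lemma 2.** *For all $T$ we have $\sum_{t=1}^T\mathbb P^\sigma(s_t\notin R_{h_t})\le Jp^{-J}\,\mathbb E^\sigma[L_{T+J}]$.*

*Proof.* If $s_t\notin R_{h_t}$, then a loss occurs in one of the steps $t,\dots,t+J-1$ with conditional probability at least $p^J$. Hence $\mathbb P^\sigma(s_t\notin R_{h_t})\le p^{-J}\mathbb E^\sigma[L_{t+J}-L_t]$. Summing over $t$ counts each loss at most $J$ times. □

## 3 Clocked strategies with Almost-sure Qualitative Constraint

In this section we fix a POMDP with $n$ states that has an almost-sure winning strategy for $\mathsf{LimAvg}_{=1}$, and we construct a clocked one. As in the collapsed strategy of [4], the memory holds a belief together with a subset on which no further loss occurs. To find such a subset, we follow Cover [9] in waiting for a prescribed observation sequence.

**Winning beliefs.** Let $\mathcal W$ be the family of nonempty sets $Y$, each inside one observation class, such that some strategy wins $\mathsf{LimAvg}_{=1}$ almost surely from the uniform distribution on $Y$. Then $\{s_0\}\in\mathcal W$. By Lemma 1 we can fix a pure such strategy $\sigma^Y$ for each $Y\in\mathcal W$.

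An action $a$ is *allowed* at $Y$ if every nonempty set $\mathsf{Post}(Y,a,o)$ lies in $\mathcal W$. The objective does not depend on finite prefixes, so $\sigma^Y_h$ wins almost surely from every state of $Y_h$. Hence all beliefs $Y_h$ lie in $\mathcal W$, and $\sigma^Y$ plays only allowed actions.

**Safe pairs.** Let $\mathcal S_0=\{(Y,R)\mid R\subseteq Y\in\mathcal W\}$. Let $\mathcal S_{j+1}$ consist of the pairs $(Y,R)\in\mathcal S_0$ that have an action $a$ such that:

1. $a$ is allowed at $Y$, and $\mathsf r(s,a)=1$ for all $s\in R$;
2. $(\mathsf{Post}(Y,a,o),\mathsf{Post}(R,a,o))\in\mathcal S_j$ whenever $\mathsf{Post}(Y,a,o)\neq\emptyset$.

This sequence decreases and is constant from $J=3^n$ on. We call the pairs in $\mathcal S=\mathcal S_J$ *safe*. For each safe pair we fix an action $a(Y,R)$ that witnesses its membership in $\mathcal S_{J+1}$. Every pair $(Y,\emptyset)$ with $Y\in\mathcal W$ is safe.

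Let $R^Y_h$ be the sets of Lemma 2 for the strategy $\sigma^Y$ and this value of $J$.

**Lemma 3.** *All pairs $(Y_h,R^Y_h)$ are safe. For every $\epsilon>0$ there is $T\ge1$ such that, for all $s\in Y\in\mathcal W$, the strategy $\sigma^Y$ started in $s$ satisfies $s_T\in R^Y_{h_T}$ with probability at least $1-\epsilon$.*

*Proof.* Suppose that $R\subseteq Y_h$ and that $\sigma^Y_h$ surely has no loss in its first $j$ steps from any state of $R$. Then $(Y_h,R)\in\mathcal S_j$, by induction on $j$ with $\sigma^Y(h)$ as the witnessing action. Taking $j=J$ gives the first assertion.

From the uniform distribution on $Y$ we have $\mathbb E^{\sigma^Y}[L_t]=o(t)$, by bounded convergence. Add the inequalities of Lemma 2 over all $Y\in\mathcal W$. This yields a time $T$ with $\sum_Y\mathbb P^{\sigma^Y}(s_T\notin R^Y_{h_T})\le\epsilon/n$. Each $s\in Y$ has initial probability at least $1/n$, and the second assertion follows. □

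**The memory.** Let $M=\mathcal S\cup(\mathcal W\times\{*\})$, so that $|M|\le3^n+2^n$. In memory $(Y,R)$, the *default rule* $\iota$ plays $a(Y,R)$ and updates both components by $\mathsf{Post}$. It treats $(Y,*)$ as $(Y,\emptyset)$.

All rules below play allowed actions and update the first component by $\mathsf{Post}$. So the first component always lies in $\mathcal W$ and contains the current state. Updates on impossible observations are arbitrary.

We say that the play is *secured* if the memory is a safe pair $(Y,R)$ and the current state lies in $R$. Under $\iota$, a secured play stays secured and has no loss.

**Lemma 4.** *For every $\epsilon>0$ there is a finite word $w$ of rules with the following property. From every memory $(Y,R)\in\mathcal S$ and every state $s\in Y$, the play is secured after $w$ with probability at least $1-\epsilon$. The memory after $w$ always lies in $\mathcal S$.*

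*Proof.* Let $\epsilon'=\epsilon/(n2^{n+1})$, and take $T$ from Lemma 3 for $\epsilon'$. A *guess* is a pair $(\hat Y,\hat h)\in\mathcal W\times\mathcal O^T$. It defines a word of $T$ rules, called an *attempt*, as follows.

If the attempt starts in memory $(\hat Y,\emptyset)$, it plays the actions of $\sigma^{\hat Y}$ along $\hat h$ for as long as the observations agree with $\hat h$. These actions depend only on the time, and agreement so far is recorded by the mark $*$. At the first disagreement the memory becomes $(Y',\emptyset)$, where $Y'$ is the new belief. If all $T$ observations agree, the attempt *fires* and the memory becomes $(\hat Y_{\hat h},R^{\hat Y}_{\hat h})$. In all other cases the rules act as $\iota$. In particular, a secured play stays secured.

Choose the guess uniformly at random, and start in memory $(Y,\emptyset)$ and a state $s\in Y$. Let $\kappa=1/(|\mathcal W||\mathcal O|^T)$. Every path $\pi$ of length $T$ from $s$ under $\sigma^Y$ matches exactly one guess. So the attempt follows $\pi$ and fires with probability $\kappa\,\mathbb P^{\sigma^Y}_s(\pi)$. Therefore it fires with probability exactly $\kappa$, and it fires without securing the play with probability at most $\kappa\epsilon'$. If it does not fire, it ends in a memory of the form $(Y',\emptyset)$.

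Concatenate $K$ attempts with independent guesses, where $(1-\kappa)^K\le\epsilon'$. The play ends unsecured only if no attempt fires, or if the first one that fires does not secure it. This has probability at most $2\epsilon'$.

There are at most $n2^n$ starting pairs $(s,Y)$. Hence for some fixed sequence of guesses the failure probabilities, summed over all starting pairs, are at most $\epsilon$. Let $w$ be the corresponding word, with its first rule changed to treat every $(Y,R)$ as $(Y,\emptyset)$. □

**Theorem 1.** *Suppose that a POMDP with $n$ states has an almost-sure winning strategy for $\mathsf{LimAvg}_{=1}$. Then, for every nondecreasing unbounded $f$, some pure clocked strategy with at most $3^n+2^n$ memory states is almost-sure winning for $\mathsf{Loss}_{\le f}$. In particular, some such strategy is almost-sure winning for $\mathsf{LimAvg}_{=1}$.*

*Proof.* We use the schedule of [4, Section 5], with rules in place of actions. Let $w_i$ be the word of Lemma 4 for $\epsilon=2^{-i}$. From memory $(\{s_0\},\emptyset)$ play
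$$w_1\,\iota^{n_1}\,w_2\,\iota^{n_2}\cdots.$$
Let $t_i$ be the time at which $w_i$ starts. Choose $n_1,n_2,\dots$ in turn so that $f(t_i)\ge2(|w_1|+\dots+|w_i|)$ for all $i\ge2$.

The block $\iota^{n_i}$ contains a loss with probability at most $2^{-i}$. By the Borel–Cantelli lemma, the total number $C$ of losses in these blocks is almost surely finite. For $i\ge2$ and $t_i\le t<t_{i+1}$ we have
$$L_t\le C+|w_1|+\dots+|w_i|\le C+f(t)/2,$$
which is at most $f(t)$ for large $t$. For the last assertion take $f(t)=\sqrt t$. □

**Remark 1.** *Exponential memory remains necessary with a clock.* Let the controller see a fresh fair bit $b_t$ at each time $t\ge1$. A hidden component is initially idle. Whenever it is idle, it stores the current bit with probability $1/2$ and counts down $k$ steps. It then becomes idle if the action equals the stored bit, and otherwise moves to an absorbing value with reward 0. All other rewards are 1.

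This POMDP has $4k+4$ states. A pure strategy wins almost surely exactly when it always plays $a_{t+k}=b_t$. Its memory at time $k$ must then determine $b_1,\dots,b_k$. By Lemma 1, every almost-sure winning clocked strategy has at least $2^k$ memory states.

## 4 Clocked strategies with Finite Loss and Limit-sure Winning

In this section we show that Theorem 1 extends neither to $\mathsf{FinLoss}$ nor to limit-sure winning. We first define programs with unbounded counters, in which lower bounds on memory are easy. We then reduce them to finite POMDPs.

**Definition 3** (Counter program). *A counter program $P$ has a finite set $Q$ of locations, a home location $q_0$, a finite set $B$ of inputs, a transition function $\Delta:Q\times B\to\mathcal D(Q)$, and $d$ integer counters that start at 0. Each location carries one instruction, executed on entry: $\mathsf{skip}$, $\mathsf{inc}_j$, $\mathsf{dec}_j$ or $\mathsf{check}_j$. The instruction $\mathsf{check}_j$ reads counter $j$ and resets it to 0, and reading a nonzero value is a violation. The home location carries $\mathsf{skip}$, and all counters must be 0 whenever it is entered.*

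The controller observes the locations and chooses the inputs. A *trial* starts at $q_0$ and ends at the first return to $q_0$. It *succeeds* if it ends and contains no violation. A strategy is *careful* if it never causes a violation during the trial.

Let $1-\eta_P(\mu)$ be the supremum of the success probability over pure clocked strategies with at most $\mu$ memory states. We call $P$ *solvable* if careful pure clocked strategies succeed with probability arbitrarily close to 1. We call it *$\mu$-solvable* if these strategies can be chosen with at most $\mu$ memory states.

**Example 1.** The program $P_{\mathrm{count}}$ has one counter, inputs $0$ and $1$, and locations $q_0$, $\mathsf{head}$, $\mathsf{tail}$, $\mathsf{ask}$, $\mathsf{down}$, $\mathsf{test}$.

- From $q_0$, $\mathsf{head}$ and $\mathsf{tail}$, both inputs lead to a uniform location in $\{\mathsf{head},\mathsf{tail},\mathsf{ask}\}$.
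- From $\mathsf{ask}$ and $\mathsf{down}$, input 1 leads to $\mathsf{down}$ and input 0 leads to $\mathsf{test}$.
- From $\mathsf{test}$, both inputs lead to $q_0$.

The counter is incremented in $\mathsf{head}$, decremented in $\mathsf{down}$, and checked in $\mathsf{test}$.

The program is solvable: track the counter up to a large bound and count it down to 0, and after an overflow play 1 forever.

Moreover $\eta_{P_{\mathrm{count}}}(\mu)\ge3^{-\mu-1}$. Indeed, consider the $\mu+1$ histories $\mathsf{head}^j\,\mathsf{tail}^{\mu-j}\,\mathsf{ask}$ with $0\le j\le\mu$, each of probability $3^{-\mu-1}$. Under a pure clocked strategy with $\mu$ states, two of them lead to the same memory at the same time. They have the same continuation, so at most one of the two succeeds. □

### 4.1 Reduction

The reduction is built on the equality test of Freivalds [10], which Condon and Lipton [8] used to verify counter machines. That test rests on the fact that $(2^y+2^{-y})/2$ equals 1 for $y=0$ and is at least $5/4$ for every other integer $y$.

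We add two features. First, the controller must announce the length of a sequence of trials, and it incurs a risk for this announcement before it sees any random outcome. Second, its gain is only linear in the number of trials, so that any constant failure rate per trial outweighs it.

**The POMDP $H(P)$.** The states are pairs $(v,x)$. The component $v\in Q\cup\{\star\}$ is the observation. The hidden *token* $x$ takes the values
$$\mathsf{new},\ \mathsf{out},\ \mathsf{good},\ \mathsf{bad},\ \mathsf U,\ \mathsf A_0,\ \mathsf A_1,\quad\text{and}\quad\mathsf C_\xi\ \text{ for }\xi\in\{-1,1\}^d.$$
The initial state is $(\star,\mathsf{new})$. The counters are not part of the state. We use them only in the analysis, and regard them as reset whenever $v=\star$.

The actions $\mathsf{tick}$ and $\mathsf{go}$ are available at $\star$. The inputs $a\in B$ are available at all locations, $\mathsf{pad}$ and $\mathsf{submit}$ are available at $q_0$, and $\mathsf{abort}$ is available everywhere. An unavailable action counts as $\mathsf{abort}$.

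The tokens $\mathsf{good}$ and $\mathsf{bad}$ never change. The token $\mathsf{new}$ is first replaced by $\mathsf U$, $\mathsf A_0$ or $\mathsf C_\xi$, with probability $1/3$ each and with $\xi$ uniform. The action then takes effect within the same step. The following table gives the effect of four kinds of actions, where a number is the probability that the token is kept.

| Action | Observation | $\mathsf U$ | $\mathsf A_0,\mathsf A_1$ | $\mathsf C_\xi$ |
|---|---|---|---|---|
| $\mathsf{tick}$ | stays $\star$ | $1/4$ | $1/2$ | $1$ |
| $\mathsf{go}$ | becomes $q_0$ | becomes $\mathsf{bad}$ | $1$ | $1$ |
| $a\in B$ | from $q$ to $q'\sim\Delta(q,a)$ | does not occur | $1/2$ | $2^{\xi\cdot z}/4$ |
| $\mathsf{pad}$ | stays $q_0$ | does not occur | $1/2$ | $1/4$ |

Here $z$ is the $j$-th unit vector if $q'$ carries $\mathsf{inc}_j$, its negative if $q'$ carries $\mathsf{dec}_j$, and 0 otherwise. If $q'$ carries $\mathsf{check}_j$, a kept token $\mathsf C_\xi$ draws $\xi_j$ afresh.

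A token that is not kept becomes $\mathsf{out}$, and these four kinds of actions leave $\mathsf{out}$ unchanged. There is one exception: on an input step that ends a trial, a token $\mathsf A_0$ that is not kept becomes $\mathsf A_1$.

Both $\mathsf{submit}$ and $\mathsf{abort}$ set the observation to $\star$ and end the current *round*. The action $\mathsf{submit}$ turns $\mathsf A_1$ into $\mathsf{good}$ and every $\mathsf C_\xi$ into $\mathsf{bad}$. In all other cases, these two actions turn a token other than $\mathsf{good}$ and $\mathsf{bad}$ into $\mathsf{new}$.

**One round.** The observations evolve independently of the token. So we may condition on the *transcript* of actions and observations, and then follow the token.

Let $I_{\mathsf{go}}$ and $I_{\mathsf{sub}}$ indicate that a round contains $\mathsf{go}$ and $\mathsf{submit}$, respectively. If it contains $\mathsf{go}$, let $k$ be its number of ticks. If it is submitted, let $\ell$ be the number of steps strictly between $\mathsf{go}$ and $\mathsf{submit}$, let $N$ be the number of trials, and put
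$$\Phi=\prod_y\frac{2^y+2^{-y}}2,$$
where $y$ runs over the values read by the checks of the round.

**Lemma 5.** *Given its transcript, a round that starts with token $\mathsf{new}$ produces $\mathsf{good}$ and $\mathsf{bad}$ with respective probabilities*
$$g=\tfrac13\,I_{\mathsf{sub}}\,N2^{-k-\ell},\qquad b=\tfrac13\big(I_{\mathsf{go}}\,4^{-k}+I_{\mathsf{sub}}\,4^{-\ell}\Phi\big).$$

*Proof.* The token $\mathsf U$ survives until $\mathsf{go}$ with probability $4^{-k}$. The token $\mathsf A_0$ has $N$ ways to be $\mathsf A_1$ at $\mathsf{submit}$, one for each end of a trial, and each way has probability $2^{-k-\ell}$.

For the tokens $\mathsf C_\xi$, cut the history of each counter at its checks. Each interval has its own independent uniform sign. Given all signs, the survival probability is $4^{-\ell}$ times a factor $2^{\pm y}$ for each interval, where $y$ is the net change of the counter in that interval. If the interval ends in a check, then $y$ is the value read. For the last interval of each counter $y=0$, because the round is submitted at $q_0$. Averaging over the signs gives $4^{-\ell}\Phi$. □

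**Lemma 6** (Success in $P$ implies reaching $\mathsf{good}$). *Let $N\ge1$. Suppose that a careful pure clocked strategy $\tau$ with $\mu$ states succeeds in $P$ with probability greater than $1-1/(2N)$. Then some finite word of rules over $\mu+2$ memory states leads from $(\star,\mathsf{new})$ to token $\mathsf{good}$ with probability at least $1-3/N$, from any initial memory.*

*Proof.* Choose $T$ such that $\tau$ succeeds within $T$ steps with probability at least $1-1/(2N)$, and let $k=NT$. Consider the following schedule of $2k+2$ steps.

Play $k$ ticks, then $\mathsf{go}$, then $N$ slots of $T$ steps each, and then $\mathsf{submit}$. In each slot, run $\tau$ from its beginning, and play $\mathsf{pad}$ once the trial has ended. If a slot ends before its trial does, play $\mathsf{abort}$ for the rest of the schedule. Two extra memory states record that the current trial has ended and that the schedule has been abandoned.

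The round is submitted with some probability $\beta\ge1/2$. In that case $\ell=k$ and $\Phi=1$. By Lemma 5, the schedule produces $\mathsf{good}$ with probability $\beta N4^{-k}/3$ and $\mathsf{bad}$ with probability $(1+\beta)4^{-k}/3$. Otherwise it ends in $(\star,\mathsf{new})$.

As the schedule is repeated, the probability of $\mathsf{good}$ tends to
$$\frac{\beta N}{\beta N+1+\beta}\ \ge\ \frac N{N+3}\ >\ 1-\frac3N.$$
So finitely many repetitions suffice. □

**Lemma 7** (Failure in $P$ implies missing $\mathsf{good}$). *Let $\eta=\eta_P(\mu)>0$. In $H(P)$, every pure clocked strategy with at most $\mu$ memory states reaches token $\mathsf{good}$ with probability at most $1-\eta^3/251$.*

*Proof.* Fix a round that starts with token $\mathsf{new}$, and condition on the entire past. Let $Z_i=1$ if the $i$-th trial of the round succeeds, and $Z_i=4/5$ if it ends but contains a violation. Let $Z_i=0$ if it never starts or never ends.

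Suppose that the $i$-th trial starts at time $t$ in memory $m$. Take the rules from time $t$ on, with initial memory $m$, and replace every action outside $B$ by a fixed input. This gives a pure clocked strategy for $P$ with at most $\mu$ states. During a trial in $H(P)$, every action outside $B$ aborts the round. Hence the trial succeeds with conditional probability at most $1-\eta$.

Since $Z_i\le4/5$ unless the trial succeeds, the conditional expectation of $Z_i$ is at most $\theta=1-\eta/5$. Writing $\mathcal F$ for the history up to $\mathsf{go}$, we obtain
$$\mathbb E[Z_1\cdots Z_j\mid\mathcal F]\le\theta^j\qquad\text{for all }j\ge1.$$

Every violation contributes a factor of at least $5/4$ to $\Phi$. So $1/\Phi\le Z_1\cdots Z_N$ in a submitted round. However the controller chooses when to submit, it follows that
$$\mathbb E\Big[I_{\mathsf{sub}}\frac{N^2}\Phi\ \Big|\ \mathcal F\Big]\ \le\ \sum_{j\ge1}j^2\theta^j\ \le\ \frac2{(1-\theta)^3}\ =\ \frac{250}{\eta^3}\ =:\ K.\tag{1}$$

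The inequality of arithmetic and geometric means gives
$$N2^{-k-\ell}\ \le\ \frac12\Big(4^{-\ell}\Phi+4^{-k}\frac{N^2}\Phi\Big).\tag{2}$$
The number $k$ is determined by $\mathcal F$. Therefore (1), (2) and Lemma 5 yield
$$3\,\mathbb E[g]\ \le\ \tfrac12\,\mathbb E[I_{\mathsf{sub}}4^{-\ell}\Phi]+\tfrac K2\,\mathbb E[I_{\mathsf{go}}4^{-k}]\ \le\ 3K\,\mathbb E[b].$$

Every round starts with token $\mathsf{new}$, $\mathsf{good}$ or $\mathsf{bad}$. Summing over the rounds gives $\mathbb P(\text{reach }\mathsf{good})\le K\,\mathbb P(\text{reach }\mathsf{bad})$. The two events are disjoint, so
$$\mathbb P(\text{reach }\mathsf{good})\ \le\ 1-\frac1{K+1}\ \le\ 1-\frac{\eta^3}{251}.\qquad\square$$

### 4.2 A clock is not sufficient

**Rewards.** Let $G_1(P)$ be $H(P)$ with reward 1 when the token is $\mathsf{good}$, and reward 0 otherwise. A play has payoff 1 if it reaches $\mathsf{good}$, and payoff 0 otherwise.

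The POMDP $G_2(P)$ adds a restart, in the manner of the reductions in [1, 4]. It has one more token, $\mathsf{wait}$, which the actions of $H(P)$ leave unchanged. Its initial state is $(\star,\mathsf{wait})$.

It also has one more action, $\mathsf{restart}$, which is always available and sets the observation to $\star$. This action turns $\mathsf{wait}$ into $\mathsf{wait}$ or $\mathsf{new}$ with probability $1/2$ each. It turns every other token, including $\mathsf{good}$ and $\mathsf{bad}$, into $\mathsf{new}$.

A step of $G_2(P)$ has reward 0 if the token is $\mathsf{wait}$, or if $\mathsf{restart}$ is played while the token is not $\mathsf{good}$. All other steps have reward 1.

**Lemma 8.** *For every counter program $P$:*

1. *If $P$ is solvable, then $G_1(P)$ is limit-sure winning, and $G_2(P)$ has an almost-sure winning strategy for $\mathsf{FinLoss}$. If $P$ is $\mu$-solvable, then clocked strategies with $\mu+2$ states achieve both.*
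2. *Suppose that $\eta=\eta_P(\mu)>0$. Then clocked strategies with at most $\mu$ states satisfy $\mathsf{LimAvg}_{=1}$ in $G_1(P)$ with probability at most $1-\eta^3/251$, and none is almost-sure winning for $\mathsf{FinLoss}$ in $G_2(P)$.*

*Proof.* (1) Lemma 6 gives words $w_i$ that lead from $(\star,\mathsf{new})$ to $\mathsf{good}$ with probability at least $1-2^{-i}$. This settles $G_1(P)$.

In $G_2(P)$ play $w_1\,\mathsf{restart}\,w_2\,\mathsf{restart}\cdots$. Almost surely $\mathsf{wait}$ is left after finitely many steps. By the Borel–Cantelli lemma, almost surely only finitely many of the later restarts are losses. If $P$ is $\mu$-solvable, all the words $w_i$ use the same $\mu+2$ memory states.

(2) By Lemma 1 it suffices to consider pure strategies. For $G_1(P)$ the claim is Lemma 7.

In $G_2(P)$, suppose first that for some $j$ exactly $j$ restarts are played with positive probability. Given such a transcript, the token is $\mathsf{wait}$ forever with probability $2^{-j}$. So the strategy is not almost-sure winning.

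Otherwise, infinitely many restarts are played almost surely. After each of them the state is $(\star,\mathsf{wait})$ or $(\star,\mathsf{new})$. In the first case the next restart is a loss. In the second case, apply Lemma 7 to the remaining rules, with $\mathsf{restart}$ replaced by $\mathsf{abort}$. It shows that the next restart is a loss with conditional probability at least $\eta^3/251$. Hence there are almost surely infinitely many losses. □

**Theorem 2.** *The following POMDPs exist.*

1. *A POMDP with 70 states in which some strategy is almost-sure winning for $\mathsf{FinLoss}$, but no clocked strategy is.*
2. *A limit-sure winning POMDP with 63 states in which every clocked strategy with $\mu$ memory states satisfies $\mathsf{LimAvg}_{=1}$ with probability at most $1-27^{-\mu-1}/251$. The same bound holds for its expected limit-average payoff.*

*Proof.* Apply Lemma 8 to Example 1. There are 7 observations, with 9 tokens in $G_1(P_{\mathrm{count}})$ and 10 tokens in $G_2(P_{\mathrm{count}})$. □

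By Theorem 1, in the first POMDP a clocked strategy can keep the losses eventually below any given nondecreasing unbounded function. So the assumption that $f$ is unbounded cannot be dropped from Theorem 1, even when unrestricted strategies achieve finite loss.

## 5 Complexity of Clocked strategies

In this section we show that, for finite loss and limit-sure winning, the exponential bound of [4] has no computable substitute. We use programs in which the controller must supply a halting computation and then pass a memory test.

### 5.1 Strategy complexity

Let $D\subseteq\mathbb N^2$ be recursively enumerable. It is the halting set of a deterministic counter machine [15], and we may assume that this machine clears its counters before it halts.

We write $\mathsf{loop}(I)$ for a cycle of locations that executes the instructions $I$. Before each iteration, the controller decides whether to leave the cycle. A *toss* is a uniform choice between two locations, and its two outcomes take the same number of steps.

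**The program $P_D$.** A trial has five stages.

1. *(Choice).* Execute $\mathsf{loop}(\mathsf{inc}\ c_1,\mathsf{inc}\ c_1')$ and then $\mathsf{loop}(\mathsf{inc}\ c_2,\mathsf{inc}\ c_2')$. Let $m$ and $k$ be the two numbers of iterations.
2. *(Certificate).* Simulate the machine on the input held in $(c_1',c_2')$ until it halts.
3. *(Risk).* Execute $\mathsf{loop}(\mathsf{dec}\ c_2,\text{toss})$ and check $c_2$. The location records whether tails has appeared. If it has not, move to an absorbing location.
4. *(Challenge).* Execute $\mathsf{loop}(\mathsf{dec}\ c_1,\text{toss})$, where heads increments $c_3$ and tails skips. Then check $c_1$.
5. *(Answer).* Execute $\mathsf{loop}(\mathsf{dec}\ c_3)$, check all counters, and return home.

In stage 2, the controller chooses the branch of each instruction "if $c=0$ then jump, else decrement $c$". The zero branch checks $c$. The other branch uses an auxiliary counter $u$ and executes
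$$\mathsf{dec}\ c;\quad\mathsf{loop}(\mathsf{dec}\ c,\mathsf{inc}\ u);\quad\mathsf{check}\ c;\quad\mathsf{loop}(\mathsf{inc}\ c,\mathsf{dec}\ u);\quad\mathsf{check}\ u.$$
Starting with $u=0$, this can be completed without violation exactly when $c\ge1$, and its effect is then to decrement $c$. So stage 2 can be completed without violation exactly when $(m,k)\in D$. The program $P_D$ is computable from the machine.

**Lemma 9.** *Let $Q$ be the set of locations of $P_D$.*

1. *For every $(m,k)\in D$, some careful pure clocked strategy with $|Q|(m+1)$ memory states succeeds with probability $1-2^{-k}$.*
2. *For all $\mu\ge1$ we have $\eta_{P_D}(\mu)\ge\inf\big(\{\tfrac12\}\cup\{2^{-k}\mid(m,k)\in D,\ m<4\mu^2\}\big)$.*

*Proof.* (1) In stages 1 to 4 the correct inputs depend only on the time. The memory stores the location and the value $c_3\in\{0,\dots,m\}$, and these determine the correct inputs in stage 5. The trial fails only if all $k$ tosses of stage 3 are heads.

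(2) Fix a pure clocked strategy with at most $\mu$ states and positive success probability. Stages 1 and 2 involve no randomness, so the strategy determines a pair $(m,k)\in D$. We may draw the coins of each later stage in advance.

Success requires exactly $k$ tosses in stage 3, not all of them heads. Its probability is thus at most $1-2^{-k}$, which settles the case $m<4\mu^2$.

Now let $m\ge4\mu^2$, and condition on the history at the start of stage 4. Success requires exactly $m$ iterations in stage 4, and then stage 5 starts at a fixed time. Stage 5 involves no randomness, so its number of decrements is a function of the memory at that time. Hence success requires the number of heads among $m$ fair coins to lie in a fixed set of at most $\mu$ integers. This has probability at most
$$\mu\binom m{\lfloor m/2\rfloor}2^{-m}\ \le\ \frac\mu{\sqrt m}\ \le\ \frac12.\qquad\square$$

**Theorem 3** (Strategy complexity). *Let $e:\mathbb N\to\mathbb Q\cap(0,1]$ be computable and nonincreasing, with limit 0. There is a limit-sure winning POMDP in which, for all $\mu$, every clocked strategy with $\mu$ memory states satisfies $\mathsf{LimAvg}_{=1}$ with probability at most $1-e(\mu)/2008$.*

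*Proof.* Let $D=\{(m,k)\mid8^{-k}\ge e(\lfloor\sqrt m/2\rfloor)\}$. Every $k$ occurs in some pair of $D$, so $P_D$ is solvable by Lemma 9(1).

If $(m,k)\in D$ and $m<4\mu^2$, then $8^{-k}\ge e(\mu)$. So Lemma 9(2) gives $\eta_{P_D}(\mu)^3\ge e(\mu)/8$. By Lemma 8, the POMDP $G_1(P_D)$ has the required properties. □

### 5.2 Computational complexity

Recall that a set is in $\Pi^0_2$ if it is defined by a quantifier prefix $\forall\exists$ followed by a decidable predicate. It is in $\Sigma^0_3$ if the prefix is $\exists\forall\exists$. We first bound the complexity of limit-sure winning with unrestricted strategies.

**Lemma 10.** *The set of limit-sure winning POMDPs is in $\Pi^0_2$.*

*Proof.* Call a set $R$ inside one observation class *lossless* if some pure strategy surely avoids all losses from every state of $R$. For $j=0,1,\dots$, consider the family of sets from which losses can be avoided for $j$ steps. These families decrease, and each determines the next through $\mathsf{Post}$. So they are constant from $J=2^{|S|}$ on. Thus $R$ is lossless exactly when it admits $J$ steps without loss, which is decidable.

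We claim that a POMDP is limit-sure winning exactly when the following holds. For every rational $\epsilon>0$ there are a time $t$, a pure strategy for $t$ steps, and lossless sets $R_h$ such that $\mathbb P(s_t\in R_{h_t})\ge1-\epsilon$. This is a $\Pi^0_2$ condition.

The condition is sufficient, since after history $h$ the controller can switch to the strategy that avoids losses from $R_h$.

Conversely, if the POMDP is limit-sure winning, Lemma 1 gives for every $\epsilon'>0$ a pure strategy that satisfies $\mathsf{LimAvg}_{=1}$ with probability at least $1-\epsilon'$. Then $\limsup_T\mathbb E[L_T]/T\le\epsilon'$. By Lemma 2, some $t$ has $\mathbb P(s_t\notin R_{h_t})\le2Jp^{-J}\epsilon'$, and the sets $R_h$ of that lemma are lossless. □

**Theorem 4.** *The following problems are $\Sigma^0_3$-complete.*

1. *Given a POMDP, is there $\mu$ such that it is limit-sure winning with $\mu$ states?*
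2. *Given a POMDP, is some clocked strategy almost-sure winning for $\mathsf{FinLoss}$?*

*Both are hard already on instances where unrestricted strategies meet the requirement. For neither problem is the least sufficient number of memory states on positive instances bounded by a function computable from the POMDP, even with an oracle for a $\Pi^0_2$-complete set.*

*Proof.* *(Membership).* Fix $\mu$ and a memory set $M$ of size $\mu$ with a fixed initial element. Let $G^\mu$ be the blind POMDP with state set $S\times M$ whose actions are the rules, with transitions and rewards inherited from $G$. Its pure strategies are exactly the pure clocked strategies of $G$ with memory $M$. By Lemma 1, each question for fixed $\mu$ is the corresponding unrestricted question for $G^\mu$.

For problem 1 this question is in $\Pi^0_2$, by Lemma 10.

For problem 2 we use a theorem of Chadha, Sistla and Viswanathan [3]: given a probabilistic Büchi automaton with rational probabilities, the question whether it accepts every infinite word with positive probability is in $\Sigma^0_2$. Add to $G^\mu$ a bit that records whether the last step was a loss, and let the states where it is set be accepting. A word wins $\mathsf{FinLoss}$ almost surely exactly when it is accepted with probability 0. So the existence of such a word is in $\Pi^0_2$.

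Both bounds are uniform in $\mu$. Quantifying over $\mu$ gives membership in $\Sigma^0_3$.

*(Hardness).* Let $X=\{x\mid\exists m\,\forall i\,\exists t\ \rho(x,m,i,t)\}$, where $\rho$ is decidable. The set
$$D_x=\{(m,k)\mid k\le m\ \text{ or }\ \forall i\le k\ \exists t\ \rho(x,m,i,t)\}$$
is recursively enumerable, uniformly in $x$. Let $P=P_{D_x}$. Since $(k,k)\in D_x$ for all $k$, the program $P$ is solvable. By Lemma 8(1), unrestricted strategies meet the two requirements in $G_1(P)$ and $G_2(P)$, respectively.

If $x\in X$, then some $m$ satisfies $(m,k)\in D_x$ for all $k$. By Lemma 9(1), $P$ is $\mu$-solvable for $\mu=|Q|(m+1)$. By Lemma 8(1), both instances are positive.

If $x\notin X$, then each $m$ is paired in $D_x$ with only finitely many $k$. By Lemma 9(2), $\eta_P(\mu)>0$ for every $\mu$. By Lemma 8(2), both instances are negative.

*(No computable bound).* Suppose that a bound $\mu(G)$ were computable with a $\Pi^0_2$-complete oracle. One more query to that oracle would tell whether $\mu(G)$ memory states suffice, and would thus decide the problem. By Post's theorem, no $\Sigma^0_3$-complete set is decidable with such an oracle. □

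By Lemma 10 and Theorem 4, limit-sure winning with a clock and bounded memory is strictly harder to decide than limit-sure winning with unrestricted strategies.

## References

[1] C. Baier, N. Bertrand, and M. Größer. On decision problems for probabilistic Büchi automata. In *FoSSaCS*, 2008.

[2] E. M. Bovy, C. Probine, M. Suilen, U. Topcu, and N. Jansen. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010, 2026.

[3] R. Chadha, A. P. Sistla, and M. Viswanathan. Power of randomization in automata on infinite strings. *Logical Methods in Computer Science*, 7(3), 2011.

[4] K. Chatterjee and M. Chmelík. POMDPs under probabilistic semantics. In *UAI*, 2013. arXiv:1408.2058; full version arXiv:1308.4846.

[5] K. Chatterjee, M. Chmelík, and M. Tracol. What is decidable about partially observable Markov decision processes with ω-regular objectives. In *CSL*, 2013. arXiv:1309.2802.

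[6] K. Chatterjee, L. Doyen, H. Gimbert, and T. A. Henzinger. Randomness for free. In *MFCS*, 2010. arXiv:1006.0673.

[7] K. Chatterjee, R. Saona, and B. Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research*, 47(1), 2022. arXiv:1904.13360.

[8] A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. In *FOCS*, 1989.

[9] T. M. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics*, 40(3), 1969.

[10] R. Freivalds. Probabilistic two-way machines. In *MFCS*, 1981.

[11] K. A. Hansen, R. Ibsen-Jensen, and A. Neyman. The Big Match with a clock and a bit of memory. In *EC*, 2018.

[12] M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41(3), 1970.

[13] S. Kiefer, R. Mayr, M. Shirmohammadi, and P. Totzke. Büchi objectives in countable MDPs. In *ICALP*, 2019.

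[14] R. Mayr and E. Munday. Strategy complexity of mean payoff, total payoff and point payoff objectives in countable MDPs. In *CONCUR*, 2021.

[15] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
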